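# On the Limits of Local Backtracking in the Gradient Based Primal-Dual Method of Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient based primal-dual method of multipliers (GPDMM) converges at rate $\mathcal O(1/K)$ when every node uses a fixed parameter $L_i$ no smaller than the Lipschitz constant of its gradient. We study how far this requirement can be replaced by local backtracking, in which a node lowers $L_i$ by a factor $1-\gamma$, down to a floor, and then raises it until a test is passed.

For scalar edge weights and floors proportional to the weighted degrees, we show that every constant $\gamma\in(0,1)$ fails on every connected graph: for some strongly convex quadratic consensus problem and some initial point, even the averaged iterates diverge exponentially. For a gradient based test and floors no smaller than the local penalties, we then determine the order of the largest safe $\gamma$. It is the spectral gap divided by the Lipschitz constant, and partial consensus examples attain this order on every graph. In particular, under these two conditions, any schedule $\gamma_k\to0$ retains an $\mathcal O(1/K)$ gap when the solution set is bounded.

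**Index Terms:** Distributed optimization, PDMM, backtracking, lower bound, parametric resonance

## 1. INTRODUCTION

Step sizes are hard to choose in distributed optimization, because no node knows the whole problem. An attractive remedy is to let each node run its own line search.

GPDMM appears well suited to this. It was derived from PDMM [2] in [3] by replacing each cost with a quadratic model. Zhang, O'Connor and Li [1] proved an $\mathcal O(1/K)$ rate for its averaged iterates under a purely local condition: $L_i$ is at least the Lipschitz constant of $\nabla f_i$. Their proof adapts that of FISTA [4], and uses the condition only to ensure that the model majorizes $f_i$ at the new iterate. This is exactly FISTA's backtracking test. One may therefore hope to extend their theorem to rules that also let $L_i$ decrease, such as Nesterov's rule of halving and then doubling [5].

Existing guarantees impose further restrictions. Variable metric theory requires summable changes of the metric [6]. Among distributed methods, [7] coordinates a common step and [8] never increases the steps. The methods of [9, 10] use min-consensus, with a summable budget in their neighbour-only versions. Uncoordinated adaptive steps have been analysed for gradient tracking under strong convexity [11]. Closest to our question, [12] proposes varying $L_i$ in linearized ADMM subject only to FISTA's test.

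In this paper we prove three results. The first two use scalar edge weights and floors proportional to the weighted degrees.

- Every constant rate of decrease $\gamma\in(0,1)$ admits a divergent full consensus problem on every connected graph (Theorem 1). The same holds for linearized ADMM (Remark 1).
- With partial consensus, divergence already occurs when $\gamma$ is of the order of the spectral gap divided by the Lipschitz constant (Theorem 2).
- With a gradient based test and floors no smaller than the local penalties, GPDMM converges below a threshold of that order (Theorem 3). Neither coordination nor summability is needed.

The first two results hold for FISTA's test, for the gradient based test, and for both together. The harmful parameters are produced by the backtracking rule itself. We are not aware of earlier examples of this kind.

The mechanism is classical parametric resonance, and Lemma 4 is a discrete adiabatic approximation (see [13]). The convergence proof combines the residual monotonicity known for fixed-parameter ADMM [14] with cross terms in the style of hypocoercivity [15].

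## 2. PROBLEM DEFINITION

Let $G=(\mathcal V,\mathcal E)$ be a connected graph with $m\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbours of node $i$. As in [1], the problem is

$$\min_x\ f(x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad B_{i|j}x_i=B_{j|i}x_j\quad\forall(i,j)\in\mathcal E.\tag{1}$$

Each $f_i$ is convex, and its gradient has Lipschitz constant $L_i(f_i)$. We assume that a solution $x^\star$ exists and that some constraint is nontrivial. The quantity bounded in [1, Theorem 1] is the gap

$$F(x)=f(x)-f(x^\star)-\nabla f(x^\star)^T(x-x^\star)\ge0.$$

We say that a run **diverges** if the gap and the constraint violation of the average $\bar x^K=\frac1K\sum_{k=1}^Kx^k$ both grow exponentially along a subsequence.

## 3. GPDMM WITH LOCAL BACKTRACKING

Given matrices $P_{ij}\succ0$, the synchronous updates are

$$x_i^{k+1}=\arg\min_{x_i}\Big[\nabla f_i(x_i^k)^Tx_i+\frac{L_i^k}2\|x_i-x_i^k\|^2+\sum_{j\in\mathcal N_i}\Big(\lambda_{j|i}^{k,T}B_{i|j}x_i+\frac12\|B_{i|j}x_i-B_{j|i}x_j^k\|_{P_{ij}}^2\Big)\Big],\tag{2}$$

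$$\lambda_{i|j}^{k+1}=P_{ij}(B_{j|i}x_j^k-B_{i|j}x_i^{k+1})-\lambda_{j|i}^k.\tag{3}$$

With $d_i^k=x_i^{k+1}-x_i^k$, the optimality condition of (2) reads

$$\nabla f_i(x_i^k)+L_i^kd_i^k=\sum_{j\in\mathcal N_i}B_{i|j}^T\lambda_{i|j}^{k+1}.\tag{4}$$

We consider FISTA's test and a gradient based (cocoercivity) test:

$$f_i(x_i^{k+1})\le f_i(x_i^k)+\nabla f_i(x_i^k)^Td_i^k+\tfrac12L_i^k\|d_i^k\|^2,\tag{T1}$$

$$\|\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\|^2\le L_i^k\big(\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\big)^Td_i^k.\tag{T2}$$

Both hold whenever $L_i^k\ge L_i(f_i)$.

**Backtracking rule.** Fix one or both tests, a factor $\eta>1$, rates $\gamma_k\in[0,1)$ and floors $\ell_i>0$. At iteration $k$, node $i$ first tries

$$L_i^k=\max\{\ell_i,(1-\gamma_k)L_i^{k-1}\}.$$

It multiplies this value by $\eta$ until the point (2) passes. For $k=0$, the previous value is an initial guess $L_i^{\rm init}\ge\ell_i$. The search needs no communication, and it guarantees

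$$\ell_i\le L_i^k\le\kappa\ell_i,\qquad\kappa=\max_i\frac{\max\{L_i^{\rm init},\eta L_i(f_i)\}}{\ell_i}.\tag{5}$$

## 4. DIVERGENCE ANALYSIS

In this section $P_{ij}=\rho_{ij}I$ with arbitrary weights $\rho_{ij}>0$. We put $\delta_i=\sum_{j\in\mathcal N_i}\rho_{ij}$ and $\ell_i=\ell\delta_i$, where $\ell>0$ is arbitrary. Let $\zeta\in(0,2]$ and $v$ be an eigenpair of the normalized Laplacian:

$$\sum_{j\in\mathcal N_i}\rho_{ij}(v_i-v_j)=\zeta\delta_iv_i.$$

The smallest such $\zeta$ is the spectral gap $\zeta_1$. Positive constants $c,C$ do not depend on the period $N$ or the index $k$.

### 4.1. Constructing a periodic run

Take $x_i=(y_i,s_i)\in\mathbb R^2$ and

$$f_i(x_i)=\tfrac12\delta_i(\mu y_i^2+hs_i^2),\qquad0<\mu<h.\tag{6}$$

The constraints are either $x_i=x_j$ (full consensus) or $y_i=y_j$ (partial consensus). The stiff coordinate $s$ will trigger backtracking at the moments when this amplifies an oscillation of $y$.

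Suppose that $L_i=L\delta_i$, that $y_i=v_i\xi$, and that the multipliers of the $y$-constraints are

$$\lambda_{i|j}=\rho_{ij}\big[(v_i-v_j)b-\tfrac12(v_i+v_j)a\big].$$

Put $\bar\zeta=1-\zeta/2$ and $\omega=\zeta b+\bar\zeta a-(\zeta+\mu)\xi$. Substitution in (3) and (4) shows that this form is preserved, with $b^+=b-(\xi+\xi^+)/2$. The state $X=(\xi,a,\omega)$ obeys $X^+=A(L)X$, where

$$d=\frac{\omega}{L+1},\quad\xi^+=\xi+d,\quad a^+=d-a,\quad\omega^+=\omega-\zeta\xi-2\bar\zeta a-(\mu+2\zeta-1)d.\tag{7}$$

We give $s$ the same profile $v$ and mark its variables with a tilde. Under full consensus it obeys (7) with $h$ in place of $\mu$. Under partial consensus its state is just $\tilde\xi$, and its step is $\tilde d=\tilde\omega/L$ with $\tilde\omega=-h\tilde\xi$.

Nodes with $v_i=0$ remain at zero whatever parameter they use. At all other nodes, (T1) and (T2) become

$$(h-L)\tilde d^2\le(L-\mu)d^2\qquad\text{and}\qquad h(h-L)\tilde d^2\le\mu(L-\mu)d^2.$$

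Let $\varrho=|\tilde\omega/\omega|$, which does not depend on the trial value. A trial $L>\mu$ is accepted exactly when

$$c_0\varrho^2\le\mathcal G(L).\tag{8}$$

Here $c_0=1$ for (T1) alone, and $c_0=h/\mu$ otherwise. For $L<h$, we have $\mathcal G(L)=(L-\mu)/(h-L)$ under full consensus, with an extra factor $L^2/(L+1)^2$ under partial consensus. For $L\ge h$, we set $\mathcal G(L)=\infty$. The function $\mathcal G$ is strictly increasing on $(\mu,h]$.

**Lemma 1.** *Let $\gamma_k\equiv\gamma$ and $L^k=\Lambda(1-\gamma)^k\ge\ell$ for $0\le k<N$. Assume that $\Lambda/\eta<h$ and that $\max\{\ell,(1-\gamma)L^{N-1}\}=\Lambda\eta^{-n}>\mu$ for an integer $n\ge1$. Suppose that the steps $L^0,\dots,L^{N-1}$ multiply the two initial states by real factors of the same modulus, greater than one. Suppose also that $\tilde\omega^0\ne0$, that all $\omega^k\ne0$, and that*

$$\varrho_k^2/\varrho_0^2<\mathcal G(L^k)/\mathcal G(\Lambda/\eta),\qquad0<k<N.\tag{9}$$

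*Then, after a rescaling of the $s$-state, backtracking from $L_i^{\rm init}=L^{N-1}\delta_i$ repeats this schedule forever, and the run diverges.*

*Proof.* Rescale so that $c_0\varrho_0^2$ is slightly larger than $\mathcal G(\Lambda/\eta)$. At $k=0$, the trials $\Lambda\eta^{-n},\dots,\Lambda/\eta$ fail (8) and $\Lambda$ passes. For $0<k<N$, the first trial passes by (9). The ratios $\varrho_k$ are $N$-periodic, so the argument repeats.

It follows that $|\xi^K|$ grows exponentially along a subsequence. So does $|\bar\xi^K|$, since $\xi^K=K\bar\xi^K-(K-1)\bar\xi^{K-1}$. The claim follows because $\mu>0$ and $v$ is not constant. □

### 4.2. Every constant rate fails

Fix $\gamma\in(0,1)$ and put $q=1-\gamma$. Let $\Lambda=\ell\eta^n$, and let $N$ be the least integer with $\Lambda q^N\le\ell$. Then $N=\Theta(\log\Lambda)$ and $L^{N-1}\in(\ell,\ell/q]$. We let $n\to\infty$ along a subsequence on which $L^{N-1}$ converges. With $\gamma'=\gamma\ell/(\ell+1)$, we have

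$$L^{k+1}+1\le(1-\gamma')(L^k+1),\qquad k<N-1.\tag{10}$$

**Lemma 2.** *There is $\mu\in(0,\ell)$ such that, for large $n$, (7) has a real solution with $X^N=\chi X^0$, $|\chi|=\Theta(N)$, $\|X^0\|\le C$ and $|\omega^k|\ge c$ for $0\le k\le N$.*

*Proof.* Let $A_\infty$ be the map (7) with $d=0$. Then

$$A_\infty^kX=\big(\xi,\ (-1)^ka,\ \omega-k\zeta\xi-2\bar\zeta a\,\mathbf 1_{k\text{ odd}}\big),$$

and $\|A_\infty^{\pm k}\|=\mathcal O(k)$. Put $A_r=A(L^{N-r})=A_\infty+\mathcal O(q^r)$. We have $X^k=M_{N-k}A_\infty^kX^0$, where

$$M_i=A_{i+1}\cdots A_NA_\infty^{-(N-i)}=\prod_{r=i+1}^N\big(A_\infty^{r-i-1}A_rA_\infty^{-(r-i)}\big).$$

The $r$th factor is $I+\mathcal O(r^2q^r)$, locally uniformly in complex $\mu$. Hence $M_i\to I$ as $i\to\infty$, uniformly in $n$. Moreover, for fixed $i$ and $e_3=(0,0,1)$, the vector $M_ie_3$ has a limit $Y_i$ that is entire in $\mu$.

We claim that none of the entire functions

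$$\xi(Y_0),\qquad\omega(Y_i)\ \ (i\ge0),\qquad\omega(A_\infty^kY_0)\ \ (k\ge0)\tag{11}$$

vanishes identically. Since $A_\infty e_3=e_3$, the vector $M_ie_3$ is the state at time $N-i$ of the solution starting from $e_3$.

Consider that solution for $\mu=-3-2/\gamma'-T$, with $T\ge0$. If $1=\omega^0\le\dots\le\omega^k$, then (10) gives $|a^k|\le\xi^k\le d^k/\gamma'$. By (7), $\omega^{k+1}-\omega^k\ge Td^k$. Induction therefore yields $\omega^k\ge1+T\xi^k$. In the limit,

$$\omega(Y_i)\ge1,\qquad\xi(Y_0)\ge(\ell/q+1)^{-1},\qquad\omega(A_\infty^kY_0)\ge1+(T-2k-2)\xi(Y_0).$$

Taking $T=2k+2$ proves the claim. The functions (11) thus have countably many zeros in total, and we fix $\mu\in(0,\ell)$ avoiding all of them.

The period map $M_0A_\infty^N$, divided by $N$, tends to the rank-one map $X\mapsto-\zeta\xi(X)Y_0$. It therefore has a real eigenvalue $\chi\sim-\zeta\xi(Y_0)N$, with an eigenvector $X^0\to Y_0$.

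Finally, suppose that $\omega^k\to0$ for some indices $k=k(n)$. Pass to a subsequence on which each of $k$ and $N-k$ is constant or tends to infinity. If $k$ is constant, then $\omega^k\to\omega(A_\infty^kY_0)\ne0$. If $k\to\infty$, then $\omega^k/k$ tends to $-\zeta\xi(Y_0)\omega(Y_i)$ for some $i$, or to $-\zeta\xi(Y_0)$. Both are nonzero, which is a contradiction. □

**Lemma 3.** *For large $n$, there is $h=(1+o(1))\Lambda$ such that (7), with $h$ in place of $\mu$, has a solution with $\tilde X^N=\chi\tilde X^0$, $\tilde\omega^N=1$ and $|\tilde\omega^k|\le C/\Lambda$ for $0<k<N$.*

*Proof.* Write $h+2\zeta-1=(1-t)(\Lambda+1)$ with $|t|\le\Lambda^{-1/2}$. The last equation of (7) becomes

$$\tilde\omega^{k+1}=m_k\tilde\omega^k-\varphi^k,\qquad m_k=1-\frac{(1-t)(\Lambda+1)}{L^k+1},\qquad\varphi^k=\zeta\tilde\xi^k+2\bar\zeta\tilde a^k.\tag{12}$$

Here $m_0=t$. For $k\ge1$, (10) gives $|m_k|\ge cq^{-k}$. Consequently $\prod_{i=k}^r|m_i|^{-1}\le Cq^r$ for $1\le k\le r<N$.

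Treat $\varphi\in\mathbb R^N$ as an input. Set $\tilde\omega^N=1$ and $\tilde\omega^0=1/\chi$, and solve the recursion in (12) backwards for $k=N-1,\dots,1$. This gives

$$|\tilde\omega^k|\le C\big(\Lambda^{-1}+q^k\|\varphi\|_\infty\big)\quad(0<k<N),\qquad\sum_{k<N}|\tilde d^k|\le\frac{C(1+N\|\varphi\|_\infty)}\Lambda.$$

The recursions for $\tilde\xi$ and $\tilde a$ have unique solutions with $\tilde\xi^N=\chi\tilde\xi^0$ and $\tilde a^N=\chi\tilde a^0$. Since $|\chi|\ge2$, these solutions are bounded by $2\sum_k|\tilde d^k|$.

The affine map $\varphi\mapsto\zeta\tilde\xi+2\bar\zeta\tilde a$ is thus a contraction with factor $\mathcal O(N/\Lambda)$. Its fixed point is $\mathcal O(1/\Lambda)$ and depends continuously on $t$.

Only the equation for $k=0$ remains, namely $t=\chi(\tilde\omega^1+\varphi^0)$. Its right-hand side is continuous in $t$ and is $\mathcal O(N/\Lambda)=o(\Lambda^{-1/2})$. The intermediate value theorem supplies a solution. □

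**Theorem 1.** *Fix a connected graph, scalar weights, floors $\ell\delta_i$, a factor $\eta>1$ and a constant rate $\gamma\in(0,1)$. Use (T1), (T2) or both. Then there are a full consensus problem of the form (6) and an initialization for which GPDMM with local backtracking diverges.*

*Proof.* Lemmas 2 and 3 give $\varrho_0=\varrho_N\ge c/N$ and $\varrho_k\le C/\Lambda$ for $0<k<N$. So the left-hand side of (9) is $\mathcal O(N^2/\Lambda^2)$. The right-hand side is at least $c/\Lambda$, because $\mathcal G(L^k)\ge(\ell-\mu)/h$ and $\mathcal G(\Lambda/\eta)\to1/(\eta-1)$. Lemma 1 applies for large $n$. □

**Remark 1.** Put $(\Gamma x)_i=\frac12\sum_j\rho_{ij}(x_i-x_j)$. Linearized ADMM [12, 16] is the iteration

$$x_i^{k+1}=x_i^k-\frac{\nabla f_i(x_i^k)+p_i^k+(\Gamma x^k)_i}{L_i^k+\delta_i},\qquad p^{k+1}=p^k+\Gamma x^{k+1}.$$

It reduces to (7) with the coefficients $(\zeta,2\bar\zeta,2\zeta-1)$ replaced by $(\zeta/2,0,\zeta)$. The proofs above use only that the first coefficient is positive, the second is nonnegative, their sum is at most 2, and the third is at most 3. Theorem 1 therefore holds for this method too.

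Adding linear terms to the costs moves $p^0$ to zero. The same device gives $\lambda^0=0$ for GPDMM on bipartite graphs, where we may take $v_i=\pm1$.

### 4.3. Divergence at the scale of the spectral gap

Theorem 1 does not control the Lipschitz constant. We now make it as small as possible in order of magnitude. Put

$$g=\ln\eta,\quad\gamma=1-\eta^{-1/N},\quad\mu=\zeta/4,\quad K_0=\lceil N^{1/4}\rceil,\quad L^k=\Lambda\eta^{-k/N}\ \ (0\le k\le N).$$

The value $L^N=\Lambda/\eta$ will be the rejected trial.

**Lemma 4.** *For large $N$, there are $\Lambda=(1+o(1))2\eta\zeta N/g$ and a real solution of (7) with the following properties:*

1. *$X^N=\chi X^0$ with $1<\chi\le C$.*
2. *$|\omega^k|\ge cN^{-2}|\omega^0|>0$ for $0\le k\le N$.*
3. *$\omega^{k+1}/\omega^k=1+o(1)$, uniformly for $k<K_0$ and for $N-K_0\le k<N$.*

*Proof.* Put $\varepsilon=N^{-1/2}$, $\theta_k=\sqrt{\zeta/L^k}$ and $\Theta_k=\sum_{r<k}\theta_r$. At $\Lambda=2\eta\zeta N/g$, the angle $\Theta_N$ has order $\sqrt N$. Let $2\pi M$ be the nearest multiple of $2\pi$.

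For complex $|\tau|\le1$, rescale $\Lambda^{-1/2}$ so that $\Theta_N=2\pi M+\tau$. This changes $\Lambda$ by a factor $1+\mathcal O(\varepsilon)$. Also $\operatorname{Im}\theta_k=\mathcal O(1/N)$, and $\Theta_k(\tau)=\Theta_k(0)+t_k\tau$ with $t_k\in[0,1]$. All estimates below are uniform in $\tau$.

*The period map.* Put $p=\theta_k(\omega-\bar\zeta a)/\zeta$ and $\nu_k=g/(2N)-(\mu+3\zeta/2)/L^k$. Up to errors $\mathcal O(\varepsilon^3\|(\xi,p,a)\|)$, (7) reads

$$\xi^+=\xi+\theta_kp+\frac{\bar\zeta a}{L^k},\qquad p^+=(1+\nu_k)p-\theta_k\xi,\qquad a^+=-\Big(1-\frac{\bar\zeta}{L^k}\Big)a+\theta_kp.$$

Change variables to

$$Z=\Big(\xi,\ \ p-\frac{\nu_k}{2\theta_k}\xi,\ \ \varepsilon^{-1/2}\big(a-\tfrac12\theta_kp-\tfrac14\theta_k^2\xi\big)\Big).$$

Both $\theta_k$ and $\nu_k/\theta_k$ are $\mathcal O(\varepsilon)$ and change by $\mathcal O(\varepsilon^3)$ per step. Also $a=\mathcal O(\varepsilon^{1/2}\|Z\|)$. Substitution gives

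$$Z^{k+1}=\Big[\operatorname{diag}\big(e^{\iota_k}U(\theta_k),\,-1+\bar\zeta/L^k\big)+\mathcal O(\varepsilon^{5/2})\Big]Z^k,\tag{13}$$

where

$$U(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad\iota_k=\frac{\nu_k+\theta_k^2}2=\frac g{4N}-\frac{3\zeta}{8L^k}.$$

Each factor has norm at most $1+\mathcal O(1/N)$. The accumulated error is therefore $\mathcal O(N\varepsilon^{5/2})=o(1)$.

At time $N$, we return to the coordinates defined by $L^0$. This multiplies $Z$ by $\operatorname{diag}(1,\eta^{-1/2},1)+o(1)$. Hence the period map is

$$\operatorname{diag}\big(E\operatorname{diag}(1,\eta^{-1/2})U(\tau),\ (-1)^NE'\big)+o(1),$$

with constants $E$ and $E'\in(0,1]$. Since $\sum_{k<N}1/L^k\to(\eta-1)/(2\eta\zeta)\le g/(2\zeta)$, we have $E\ge e^{g/16}>1$.

At $\tau=0$, the number $E$ is a simple eigenvalue of the limiting matrix. On a small disc $|\tau|\le\tau_0$, the corresponding eigenvector is $(1,-\tan\psi,0)$, where

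$$\tan\psi=\eta^{-1/2}\tan(\psi+\tau),\qquad\psi(0)=0,\qquad\psi'(0)=(\sqrt\eta-1)^{-1}>0.$$

By perturbation of a simple eigenvalue, the exact period map has a holomorphic eigenpair converging uniformly to this one. For real $\tau$ it is real and satisfies property 1.

*Avoiding small values of $\omega$.* For the solution starting from this eigenvector, (13) gives

$$W_k(\tau):=\frac{\theta_k\omega^k}\zeta=-E_k\frac{\sin(\Theta_k(\tau)+\psi(\tau))}{\cos\psi(\tau)}+o(1).\tag{14}$$

Here $E_k=\exp\sum_{r<k}\iota_r|_{\tau=0}$ lies in $[c,C]$. By Cauchy's estimates, (14) can be differentiated twice on $I=[\tau_0/4,\tau_0/2]$.

For small $\tau_0$, the phase has derivative $t_k+\psi'\ge c$ on $I$. Thus $|W_k|+|W_k'|\ge c$, while $W_k'$ and $W_k''$ are bounded. We can therefore split $I$ into $\mathcal O(1)$ intervals, on each of which $|W_k|$ or $|W_k'|$ is bounded below by a positive constant. It follows that $\{\tau\in I:|W_k|<N^{-2}\}$ has measure $\mathcal O(N^{-2})$. Some $\tau\in I$ avoids all $N+1$ of these sets, which proves property 2.

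Finally, $|W_0|$ and $|W_N|$ are bounded below on $I$. By (14), $W_k$ varies by $o(1)$ over the first $K_0$ steps and over the last $K_0$ steps. This proves property 3. □

**Theorem 2.** *Fix a connected graph, scalar weights, floors $\ell\delta_i$ and $\eta>1$. Use (T1), (T2) or both. For every large $N$ and $\gamma=1-\eta^{-1/N}$, there are a partial consensus problem (6) with*

$$h\le4\eta\zeta_1/\gamma$$

*and an initialization with $L_i^{\rm init}\le\eta h\delta_i$ for which GPDMM with local backtracking diverges.*

*Proof.* Apply Lemma 4 with $\zeta=\zeta_1$, and write $h=z\Lambda$. Then $\tilde\omega^{k+1}=m_k\tilde\omega^k$ with $m_k=1-z\eta^{k/N}$.

The product $\prod_{k<N}|m_k|$ is exponentially small in $N$ when $z$ is close to $2/\eta$, and exponentially large when $z$ is close to 2. Hence it equals $\chi$ for some $z\in[2/\eta+c,\,2-c]$. For this choice, $\varrho_N=\varrho_0$.

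We have $|m_k|\le1-c$ during the first $K_0$ steps and $|m_k|\ge1+c$ during the last $K_0$ steps. By property 3, $\varrho_k\le\varrho_0$ in both ranges. The sequence $|\tilde\omega^k|$ first decreases and then increases. So between these ranges, property 2 gives $\varrho_k\le CN^2e^{-cK_0}\varrho_0\le\varrho_0$.

Since $\mathcal G(L^k)>\mathcal G(\Lambda/\eta)$ for $k<N$, condition (9) holds and Lemma 1 applies. Finally, $\Lambda<\eta h$, and $\gamma h\le(2-c)\Lambda g/N\le4\eta\zeta_1$ for large $N$. □

## 5. CONVERGENCE ANALYSIS

We now show that the order in Theorem 2 is the best possible when the rule includes (T2). The matrices $B_{i|j}$ and $P_{ij}$ are again arbitrary. We assume the local condition

$$\ell_iI\succeq\sum_{j\in\mathcal N_i}B_{i|j}^TP_{ij}B_{i|j}.\tag{15}$$

The substitution $x_i\mapsto\sqrt{\ell_i}\,x_i$ preserves the algorithm and the tests, so we take $\ell_i=1$. Orient the edges and define

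$$(Hx)_{ij}=P_{ij}^{1/2}(B_{i|j}x_i-B_{j|i}x_j),\qquad(Jx)_{ij}=P_{ij}^{1/2}(B_{i|j}x_i+B_{j|i}x_j).$$

By (15), $\|Hx\|^2+\|Jx\|^2\le2\|x\|^2$. With $\lambda^+_{\min}$ denoting the smallest positive eigenvalue, put

$$\sigma=\lambda_{\min}^+(H^TH)/\kappa\le2.$$

Write $x=x_\parallel+x_\perp$ for the orthogonal decomposition with $x_\parallel\in\ker H$. Then $\|x_\perp\|^2\le\|Hx\|^2/(\kappa\sigma)$.

### 5.1. Constructing two inequalities

Let $\Delta$ denote the change from iteration $k$ to $k+1$, and let a hat denote the mean of these two iterations. Define

$$u_i^k=\sum_jB_{i|j}^T\lambda_{i|j}^k-\nabla f_i(x_i^\star),\qquad r^k=u^k-\nabla F(x^k),\qquad e_{ij}^k=P_{ij}^{-1/2}(\lambda_{i|j}^k+\lambda_{j|i}^k).$$

Add and subtract the two updates (3) on each edge, and use $\nabla f(x^\star)\in\operatorname{range}H^T$. With $d=d^k$, this gives

$$\hat e=-\tfrac12Jd,\qquad\Delta u=\tfrac12J^T\Delta e-H^TH\hat x,\qquad u^k-\tfrac12J^Te^k\in\operatorname{range}H^T.\tag{16}$$

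The component of $e^k$ in $\ker J^T$ merely changes sign at each step. We discard it, which preserves (16).

With $L^k=\operatorname{diag}(L_i^kI)$, define the residual

$$R_k=\|r^k\|_{(L^{k-1})^{-1}}^2+\|e^k\|^2+\|Hx^k\|^2$$

and the nonnegative quantities

$$\alpha=\|d\|_{L^k}^2,\qquad\beta=\|\Delta u\|_{(L^k)^{-1}}^2,\qquad\phi=\langle d,\Delta\nabla F\rangle,\qquad t=\|H\hat x\|^2.$$

**Lemma 5.** *Under (T2), $\ \Delta R\le-\beta-\phi+2\gamma_k(\alpha+\beta)$.*

*Proof.* By (4), $r^{k+1}=L^kd-\Delta\nabla F$ and $r^k=L^kd-\Delta u$. Hence, using (T2) for the first relation,

$$\|r^{k+1}\|_{(L^k)^{-1}}^2\le\alpha-\phi,\qquad\|r^k\|_{(L^k)^{-1}}^2=\alpha+\beta-2\langle\Delta u,d\rangle\le2(\alpha+\beta).$$

By (16), $\Delta(\|e\|^2+\|Hx\|^2)=-2\langle\Delta u,d\rangle$. Therefore

$$\Delta R\le-\beta-\phi+\|r^k\|_{(L^k)^{-1}}^2-\|r^k\|_{(L^{k-1})^{-1}}^2.$$

The rule ensures $1/L_i^k-1/L_i^{k-1}\le\gamma_k/L_i^k$, which finishes the proof. □

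**Lemma 6.** *Assume (T2) and (15), and put*

$$\Phi_k=\frac4\sigma R_k+F(x^k)-\langle u^k,x_\perp^k\rangle-\frac14\langle e^k,Jx_\perp^k\rangle.$$

*Then*

$$\tfrac12F(x^k)+R_k/\sigma\le\Phi_k\le\tfrac32F(x^k)+7R_k/\sigma.\tag{17}$$

*If $\gamma_k\le\sigma/32$, then also*

$$\Delta\Phi\le-\alpha/4-\beta/\sigma-t/8.\tag{18}$$

*Proof.* We have $\|\nabla F\|^2\le2\kappa F$, $\|r\|^2\le\kappa R$ and $\sigma\le2$. These give

$$|\langle\nabla F,x_\perp\rangle|\le\frac F2+\frac R\sigma,\qquad|\langle r,x_\perp\rangle|\le\frac{\sqrt2R}\sigma,\qquad\frac14|\langle e,Jx_\perp\rangle|\le\frac R{2\sigma},$$

and (17) follows.

Put $w=-\langle\Delta u,\hat x_\perp\rangle$. Then $w\le\sqrt{\beta t/\sigma}\le t/4+\beta/\sigma$. Convexity and (4) give

$$\Delta F\le\phi-\alpha+\langle\hat u,d\rangle+\tfrac12\langle\Delta u,d\rangle,\qquad\tfrac12\langle\Delta u,d\rangle\le\alpha/8+\beta/2.$$

By the discrete product rule and (16),

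$$\langle\hat u,d_\perp\rangle=\Delta\langle u,x_\perp\rangle+w,\qquad\langle\hat u,d_\parallel\rangle=-\tfrac14\langle Jd,Jd_\parallel\rangle\le\tfrac1{16}\|Jd_\perp\|^2\le\alpha/8.$$

In the same way,

$$\Delta\langle e,Jx_\perp\rangle=2(t-w)-\tfrac12\langle Jd,Jd_\perp\rangle\ge2(t-w)-\alpha.$$

Combining these estimates yields

$$\Delta\Phi\le\frac4\sigma\Delta R+\phi-\frac\alpha2+\Big(\frac12+\frac3{2\sigma}\Big)\beta-\frac t8.$$

Now insert Lemma 5, and use $8\gamma_k/\sigma\le1/4$ and $\sigma\le2$. This gives (18). □

### 5.2. Convergence properties

**Theorem 3.** *Assume (15), let the rule include (T2), and let $\gamma_k\le\sigma/32$ for all large $k$. Then $\sum_kR_k<\infty$.*

*If the solution set of (1) is bounded, then also $F(x^K)=\mathcal O(1/K)$. In that case, for the mean of iterates $K+1,\dots,2K$, the gap, the constraint violation and the sums $\lambda_{i|j}+\lambda_{j|i}$ are all $\mathcal O(1/K)$.*

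*Proof.* We have $r^k=L^kd-\Delta u$ and $Hx^k=H\hat x-Hd/2$. By (16), also

$$J^Te^k=-\Delta u-\tfrac12J^TJd-H^TH\hat x.$$

Since $e^k\in\operatorname{range}J$, these identities imply $R_k\le C(\alpha+\beta+t)$. By (18), $\Phi_{k+1}\le\Phi_k-cR_k$ for large $k$. As $\Phi_k\ge0$, the residuals are summable.

The convex function $F(x)+\|Hx\|^2$ is minimized exactly on the solution set. If that set is bounded, so are the level sets. Then (17) shows that $x^k$ and $u^k$ are bounded. By convexity and (16),

$$F(x^k)\le\langle u^k,x_\perp^k\rangle+\tfrac12\langle e^k,J(x_\parallel^k-x^\star)\rangle-\langle r^k,x^k-x^\star\rangle\le C\sqrt{R_k}.$$

Thus $\Phi_k\le C\sqrt{R_k}$ and $\Phi_{k+1}\le\Phi_k-c\Phi_k^2$. It follows that $\Phi_K=\mathcal O(1/K)$ and $\sum_{k\ge K}R_k=\mathcal O(1/K)$.

The claims for the mean follow from convexity and the Cauchy–Schwarz inequality. The discarded alternating part of $e^k$ contributes $\mathcal O(1/K)$. □

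Every schedule $\gamma_k\to0$ meets the condition on the rates, however slowly it decays. The nodes therefore need not know $\sigma$.

To compare the two bounds, take the scalar weights and partial consensus constraints of Section 4, with $\ell\ge1$ and a rule that includes (T2). Consider all solvable problems with $L_i(f_i)\le h\delta_i$, and all initializations with $L_i^{\rm init}\le\eta h\delta_i$. Let $\gamma^\star(h)$ be the supremum of those $\gamma$ for which every such run with $\sup_k\gamma_k\le\gamma$ has $R_k\to0$.

**Corollary 1.** *In this setting, on every connected graph, as $h\to\infty$,*

$$\frac1{32\eta}\cdot\frac{\zeta_1}h\ \le\ \gamma^\star(h)\ \le\ (4\eta+o(1))\frac{\zeta_1}h.$$

*Proof.* Here $\lambda_{\min}^+(H^TH)=\zeta_1/\ell$ and $\kappa\le\eta h/\ell$, so Theorem 3 gives the first inequality. For the second, apply Theorem 2 with the largest $N$ such that $1-\eta^{-1/N}\ge4\eta\zeta_1/h$. □

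On a chain with equal weights $\rho$, we have $\zeta_1=1-\cos(\pi/(m-1))$. For Lipschitz constants of order $L$, the step sizes can thus safely grow only by a relative amount of order $\rho/(m^2L)$ per iteration.

## 6. EXAMPLE

Divergence also occurs with small numbers. Take the five-node chain used in [1], with $v_i=(-1)^i$ and $\zeta=2$. Use partial consensus, test (T1), $\ell=1$, and the rule of halving and doubling ($\gamma=1/2$, $\eta=2$).

For simplicity, first let $\mu=0$. Under the schedule $32,16,8,4,2$, the period map of $(\xi,\omega)$ is

$$\begin{pmatrix}-569/459&2279/15147\\554/765&-2206/5049\end{pmatrix}.$$

It has the eigenvalue $\chi\approx-1.358$, with eigenvector approximately $(1,-0.786)$. Let $h\approx31.859$ solve $\prod_k(1-h/L^k)=|\chi|$, and take $\tilde\xi^0=0.05$ and $L_i^{\rm init}=2\delta_i$. A trial passes when $Q=(h-L)\tilde d^2/(Ld^2)\le1$. The rounded values are as follows.

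| $k$ | trial $L$ | $\omega^k$ | $\tilde\xi^k$ | $Q$ | outcome |
|---|---|---|---|---|---|
| 0 | 1, 2, 4, 8, 16 | −0.786 | 0.05 | > 4.5 | rejected |
| 0 | 32 | −0.786 | 0.05 | < 0 | accepted |
| 1 | 16 | −2.715 | 0.00022 | < 0.001 | accepted |
| 2 | 8 | −4.188 | −0.00022 | < 0.001 | accepted |
| 3 | 4 | −4.425 | 0.00065 | < 0.001 | accepted |
| 4 | 2 | −2.472 | −0.0045 | 0.12 | accepted |

The pattern then repeats, and the iterates grow by about 36% every five iterations. All inequalities are strict, so the example persists for small $\mu>0$ after $h$ and the eigenvector are adjusted.

**Remark 2.** All our divergent runs are worst cases in exact arithmetic, with a tuned curvature and initial point. We make no claim about typical instances.

## 7. CONCLUSION

The convergence theorem of [1] does not extend to local backtracking with any constant rate of decrease $\gamma\in(0,1)$, even though its key descent inequality then holds at every node and iteration. With the test (T2) and floors satisfying (15), the largest safe rate has the order of the spectral gap divided by the Lipschitz constant, and every vanishing schedule is safe. For (T1) alone we have proved only the negative results. Whether Theorem 3 holds in that case is left open.

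## 8. REFERENCES

[1] G. Zhang, M. O'Connor, and L. Li, "On convergence analysis of gradient based primal-dual method of multipliers," in *IEEE Statistical Signal Processing Workshop*, 2018.

[2] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," *IEEE Trans. Signal and Information Processing over Networks*, vol. 4, no. 1, 2018.

[3] M. O'Connor, G. Zhang, W. B. Kleijn, and T. Abhayapala, "Function splitting and quadratic approximation of the primal-dual method of multipliers for distributed optimization over graphs," *IEEE Trans. Signal and Information Processing over Networks*, vol. 4, no. 4, 2018.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sciences*, vol. 2, no. 1, 2009.

[5] Yu. Nesterov, "Gradient methods for minimizing composite functions," *Mathematical Programming*, vol. 140, 2013.

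[6] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Analysis*, vol. 78, 2013.

[7] F. Atenas, M. N. Dao, and M. K. Tam, "A distributed proximal splitting method with linesearch for locally Lipschitz gradients," arXiv:2410.15583.

[8] Q. Xu, N. S. Aybat, and M. Gürbüzbalaban, "An accelerated primal dual algorithm with backtracking for decentralized constrained optimization," arXiv:2512.07085.

[9] X. Chen, I. Kuruzov, and G. Scutari, "Adaptive decentralized composite optimization via three-operator splitting," arXiv:2602.17545.

[10] X. Chen, I. Kuruzov, and G. Scutari, "A line-search-free method for adaptive decentralized optimization," arXiv:2605.00711.

[11] D. Ghaderyan and S. Werner, "AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes," arXiv:2504.15196.

[12] N. S. Aybat, Z. Wang, T. Lin, and S. Ma, "Distributed linearized alternating direction method of multipliers for composite convex consensus optimization," arXiv:1512.08122.

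[13] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed., Springer, 1989.

[14] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numerische Mathematik*, vol. 130, 2015.

[15] C. Villani, "Hypocoercivity," *Memoirs of the American Mathematical Society*, vol. 202, 2009.

[16] Q. Ling, W. Shi, G. Wu, and A. Ribeiro, "DLM: Decentralized linearized alternating direction method of multipliers," *IEEE Trans. Signal Processing*, vol. 63, 2015.
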